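# Near-solutions of random regular NAE-SAT in the condensation regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the assignments that violate exactly $r$ clauses of a random regular $k$-NAE-SAT instance, for large $k$ and clause density in the condensation regime. For each fixed $r$, with probability arbitrarily close to one, they outnumber the solutions by a factor of order $n^{r/\lambda^\star}$, where $\lambda^\star\in(0,1)$ is the Parisi parameter. The ratio of the expectations is only of order $n^r$. Moreover, most of these assignments violate one of a bounded number of sets of clauses. As consequences, flipping one well-chosen literal multiplies the number of solutions by order $n^{1/\lambda^\star}$, and the Gibbs measure begins to concentrate on solutions at inverse temperature $(\log n)/\lambda^\star+O(1)$. The proof transfers the moment estimates of Nam, Sly and Sohn to clusters with violated clauses, by combining an identity for resampling a clause with a switching argument.

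## 1. Introduction

Statistical physics predicts that many random constraint satisfaction problems pass through a *condensation regime* shortly before they become unsatisfiable [8]. There a few clusters hold most of the solutions, and their statistics are governed by a number $\lambda^\star\in(0,1)$, the *Parisi parameter*. For random regular NAE-SAT with long clauses, condensation was proved by Nam, Sly and Sohn [12, 13]. A main step of [13] shows that a rescaled count of clusters hardly moves when a few typical clauses are resampled. We ask about the most influential clauses instead. How many solutions can be gained by deleting $r$ clauses, and how many assignments fail exactly $r$ clauses?

A random $d$-regular $k$-NAE-SAT instance $G$ has $n$ Boolean variables of degree $d$ and $m=\alpha n$ clauses of degree $k$, where $\alpha=d/k$. Its half-edges are matched uniformly at random, and each edge $e$ carries an independent uniform literal $L_e\in\{0,1\}$. An assignment $z\in\{0,1\}^n$ *violates* a clause if $z_{v(e)}\oplus L_e$ is the same for all $k$ edges of the clause, where $v(e)$ is the variable at $e$. Let $Z_r$ be the number of assignments violating exactly $r$ clauses, so that $Z=Z_0$ counts the solutions. For $k$ larger than an absolute constant $k_0$, the following is known.

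- ([6, 16]) There are explicit condensation and satisfiability thresholds $\alpha_{\rm cond}<\alpha_{\rm sat}$. Between them, $n^{-1}\log Z$ converges in probability to the one-step replica symmetry breaking (1RSB) free energy $s^\star$.
- ([12, 13]) In this regime, with probability arbitrarily close to one, boundedly many clusters contain most solutions, and $Z$ is of order
$$Z_\star:=e^{ns^\star}n^{-1/(2\lambda^\star)}.$$

The constants $s^\star$ and $\lambda^\star$ are defined in [13, Section 2].

A direct computation gives $\mathbb EZ_r/\mathbb EZ=\binom mr(2^{k-1}-1)^{-r}$, so in expectation each violated clause gains a factor of order $n$. In a typical instance it gains a higher power of $n$. For a set $S$ of clauses, let $Z(G-S)$ be the number of solutions after $S$ is deleted.

**Theorem 1.1.** *Let $k\ge k_0$ and $\alpha\in(\alpha_{\rm cond},\alpha_{\rm sat})$ with $d=\alpha k\in\mathbb N$. There is $c=c(\alpha,k)>1$, and for each $\varepsilon>0$ there is $C=C(\varepsilon,\alpha,k)$, such that for each fixed $r\ge1$ and all large $n$ the following hold with probability at least $1-\varepsilon$.*

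*(a) We have*
$$C^{-1}c^{-r}\binom mr^{1/\lambda^\star}\le\frac{Z_r}{Z}\le Cc^{r}\binom mr^{1/\lambda^\star},$$
*and the same bounds hold for $\max_{|S|=r}Z(G-S)/Z$.*

*(b) There is a family of at most $K(r,\varepsilon,\alpha,k)$ sets of clauses such that at least $(1-\varepsilon)Z_r$ of the assignments counted by $Z_r$ have their set of violated clauses in this family.*

*(c) The lower bound on $Z_r$ in (a) still holds if we count only assignments whose Hamming distance from every solution is within $k2^{-k/2}n$ of $n/2$.*

**Remark 1.2.** Deleting a clause chosen in advance changes $Z$ by a factor that is bounded in probability (Lemma 3.2). Deleting the best clause multiplies $Z$ by order $n^{1/\lambda^\star}$. So does flipping any one literal of that clause, since every assignment that violated the clause then satisfies it.

### 1.1. The Gibbs measure at low temperature

Let $\mathcal E(z)$ be the number of clauses violated by $z$, and let $\mu_\beta(z)\propto e^{-\beta\mathcal E(z)}$. The first moment suggests that a sample from $\mu_\beta$ violates order $ne^{-\beta}$ clauses, and is a solution once $\beta$ passes $\log n$. In the condensation regime the threshold comes later by the factor $1/\lambda^\star$.

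**Theorem 1.3.** *Let $k,\alpha$ be as in Theorem 1.1. For $h>0$, define $\beta$ by $me^{-\lambda^\star\beta}=h$. There is $A=A(\alpha,k)$, and for each $\varepsilon>0$ there are $h_0,h_1>0$, such that for each fixed $h$ and all large $n$, with probability at least $1-\varepsilon$:*

*(a) if $h\le h_0$, then $\mu_\beta(\mathcal E=0)\ge1-\varepsilon$;*

*(b) if $h\ge h_1$, then $\mu_\beta(h/A\le\mathcal E\le Ah)\ge1-\varepsilon$.*

Our upper bound on $Z_r$ holds for all $r$ simultaneously. It implies that the free energy at fixed $\beta$ is at most $s^\star+O(e^{-\lambda^\star\beta})$. A matching lower bound would need $r$ proportional to $n$, and we do not prove it.

### 1.2. Related works

The closest works are [12, 13], which build on [6, 16] and supply the moment estimates used here. They treat the case $r=0$. Sly and Sohn [15] found the local limit of a random solution in the same regime. Condensation was located asymptotically for hypergraph 2-coloring in [4]. Recently, He, Li and Yang [7] determined the condensation threshold of random $k$-SAT for large $k$.

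At positive temperature, a condensation transition for hypergraph 2-coloring was established in [2]. The minimum number of violated clauses above $\alpha_{\rm sat}$ was studied in [3]. Both works concern the exponential scale, on which $Z_r$ and $Z$ cannot be distinguished for fixed $r$.

The exponent in Theorem 1.3 agrees with the 1RSB cavity method [10], which raises every Boltzmann weight to the power $\lambda^\star$. The picture of states with nearly independent heavy-tailed weights goes back to the random energy model [5]. The reordering of dominant states with temperature appears in the random subcube model [11]. We know of no earlier rigorous result that determines the order of $Z_r/Z$ in a condensed phase.

Among our tools, small subgraph conditioning is due to Robinson and Wormald [14], and counting by switchings is standard for regular graphs (see [9]). Section 6 adapts the pair count of [1] and the idea, used in [6], that nearby frozen configurations require cycles of forcing clauses.

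### 1.3. Proof ideas

By [12], the expected number of clusters larger than $uZ_\star$ is of order $u^{-\lambda^\star}$. If the $\binom mr$ formulas $G-S$ were independent trials, the best one would have $u\approx\binom mr^{1/\lambda^\star}$. This reasoning proves the upper bound. For the lower bound, the difficulty is that these formulas share almost all their clauses. To reach probability close to one, we need a second moment for clusters with violated clauses, including its exact constant. We deduce it from the case $r=0$ in two steps.

We first consider sizes $uZ_\star$ with $u$ a small constant. Here clusters are numerous, and [13] shows that their number is essentially a function of the short cycles. When the literals of one clause are resampled, a cluster typically either survives with a local change or becomes a cluster violating that clause. This gives an approximate linear relation between the counts for $r$ and $r+1$. By induction, the same function of the short cycles governs every $r$.

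We then move to sizes of order $n^{r/\lambda^\star}Z_\star$. A pair of distant clusters has many *sites*, at which changing the literals of one clause halves both clusters and does nothing else. The number of sites in a given position is exactly binomial. Hence the second moment is asymptotically unchanged when both sizes are multiplied by a power of $n$.

### 1.4. Notational conventions

We fix $k,\alpha$ as in Theorem 1.1 and write $\lambda=\lambda^\star$. By [16, Proposition 1.4], $(2^{k-1}-2)\log2\le\alpha\le2^{k-1}\log2$. Constants may depend on $k$ and $\alpha$. Limits in $n$ are taken with $r$ fixed, and the exponent in $n^{O(1)}$ may depend on $r$. We write $B_R(a)$ for the ball of radius $R$ around $a$ in the bipartite graph.

## 2. The combinatorial model

### 2.1. Frozen configurations

We call the half-edges at clauses *slots*, and regard the literals as attached to them. Given $x\in\{0,1,\mathtt f\}^n$, a variable $v$ is *free* if $x_v=\mathtt f$ and *frozen* otherwise. An edge $e$ at a frozen variable has the *value* $x_{v(e)}\oplus L_e$. A clause is *separating* if both values occur on its edges. An edge is *forcing* if all variables of its clause are frozen and its value differs from the other $k-1$ values. A clause has at most one forcing edge.

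**Definition 2.1.** We call $x$ a *frozen configuration* of $G-S$ if

- each clause outside $S$ is separating or has at least two edges to free variables, and
- each frozen variable has a forcing edge in $G-S$.

Its *extensions* are the solutions of $G-S$ that agree with it on the frozen variables, and $|x|$ is their number. The *free graph* is spanned by the free variables and the non-separating clauses outside $S$. If it is a forest, then $x$ is *acyclic* and the components are its *free trees*. Finally, $x$ is *sparse* if it has at most $7n/2^k$ free variables and at most $7nd/2^k$ forcing edges.

Extensions can be chosen independently on different free trees. Each variable of a free tree takes both values: root the tree at that variable and satisfy each clause using one of its children.

For a solution $z$, let $U$ be the largest set of variables each of which has a forcing edge in a clause with all variables in $U$. The *core* of $z$ equals $z$ on $U$ and $\mathtt f$ elsewhere. By maximality of $U$, it is a frozen configuration.

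**Lemma 2.2.** *Let $z,z'$ be solutions of $G-S$ that agree outside a set $I$ of variables. Suppose that $I$, together with the clauses not separated by the values outside $I$, spans a forest. Then $z$ and $z'$ have the same core. In particular, an acyclic frozen configuration is the core of each of its extensions.*

*Proof.* Suppose that $v$ is frozen in the core of $z$ and $z'_v\ne z_v$. Since $z'$ satisfies a clause forcing $v$ in this core, another edge of that clause leads to a variable with the same two properties. Repeating this gives an infinite non-backtracking walk in the forest, which is impossible. So $z'$ extends the core of $z$, and by symmetry the cores coincide.

For the last claim, take $I$ to be the set of free variables. All extensions have the same core. No free variable can be frozen in it, since each takes both values. ∎

### 2.2. States and their moments

**Definition 2.3.** A *state of level $r$* is a pair $(S,x)$, where $|S|=r$, $x$ is a sparse acyclic frozen configuration of $G-S$, and each clause of $S$ has only frozen variables and $k$ equal values. The state is *in window $t$* if $Z_\star e^t\le|x|<Z_\star e^{t+1}$.

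Every extension of such a state violates exactly the clauses of $S$. Summing over states of level $r$ in window $t$, set
$$Q_{r,t}=\sum_{(S,x)}|x|^\lambda,\qquad Y_{r,t}=\frac{Q_{r,t}}{\mathbb EQ_{r,t}}.$$
The *planted law* $\mathbb P_{r,t}$ gives each such triple $(G,S,x)$ probability proportional to $|x|^\lambda$. Unless we say otherwise, $t$ may depend on $n$ subject to $|t|\le\log^2n$, and estimates are uniform in $t$.

States of level $0$ are encoded by the *colorings* of [16, Section 2], which assign to each edge a color from a countable set. A forcing edge is red, and any other edge at a frozen variable is blue. Red and blue each come in two versions, according to $x_{v(e)}$. The color of an edge at a free variable determines the size of that variable's free tree.

Validity of a coloring is a local condition, and $|x|$ is a product of local factors depending only on the colors. Hence, under $\mathbb P_{0,t}$ and given the colors of all half-edges, the matching is uniform among those preserving colors. Independently, each clause has uniform literals among those compatible with its colors. The *profile* consists of the empirical distributions of the colors at variables, clauses and edges.

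Two configurations are *near-independent* if the fraction $\rho$ of variables at which they differ satisfies $|\rho-\frac12|<k^22^{-k/2}$. For $\zeta\in\{0,1\}^{2l}$, let $X(\zeta)$ count the cycles of length $2l$ with literal sequence $\zeta$, as in [13, Section 3].

The next proposition collects the estimates that we quote. Results of [12] are numbered as they are cited in [13].

**Proposition 2.4.**

*(a) ([6, Proposition 2.2], [16, Lemma 3.3].) The expected number of solutions that extend no sparse frozen configuration of $G$ is $e^{-\Omega(n)}$.*

*(b) ([12, Section 3], in particular Theorems 3.22 and 3.24, Proposition 3.25 and the proof of Theorem 1.1(a).) For $|t|\le n^{1/4}$ we have $\mathbb EQ_{0,t}\asymp Z_\star^\lambda$. Moreover, with $x$ ranging over all sparse frozen configurations of $G$, acyclic or not,*
$$\mathbb E\#\{x\text{ in window }t\}\lesssim e^{-\lambda t},\qquad\mathbb E\sum_{|x|<Z_\star}|x|\lesssim Z_\star,\qquad\mathbb E\sum_x|x|^\lambda\le n^{O(1)}Z_\star^\lambda.$$

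*(c) ([12, Proposition 3.17], as used in [13, Section 6].) Under $\mathbb P_{0,t}$ the profile converges in probability, in $\ell^1$, to the optimal profile $H^\star_{\lambda}$ given by the belief propagation fixed point.*

*(d) ([13, Proposition 4.1 and Section 6].) There are constants $\mu(\zeta),\delta(\zeta)$ such that any finitely many $X(\zeta)$ converge to independent Poisson variables. The means are $\mu(\zeta)$ under $\mathbb P$ and $\mu(\zeta)(1+\delta(\zeta))$ under $\mathbb P_{0,t}$. If $\bar X(\zeta)$ are the limits under $\mathbb P$, then*
$$W=\prod_\zeta(1+\delta(\zeta))^{\bar X(\zeta)}e^{-\mu(\zeta)\delta(\zeta)}$$
*converges in $L^2$, is almost surely positive, and has $\mathbb EW^2=\Gamma:=\exp\sum_\zeta\mu(\zeta)\delta(\zeta)^2<\infty$.*

*(e) ([13, Proposition 6.2 and its proof], [12, Proposition 4.20].) For fixed $t$, we have $\limsup_n\mathbb EY_{0,t}^2\le\Gamma+O(e^{\lambda t})$. Summing over all near-independent pairs of states of level $0$, of any sizes, we have $\mathbb E\sum|x|^\lambda|y|^\lambda\le n^{O(1)}Z_\star^{2\lambda}$.*

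### 2.3. The planted law

**Definition 2.5.** A clause is *idle* if its variables are frozen and each value occurs on it at least twice. It is *robust* if each of its variables has at least two forcing edges and each value occurs on it at least three times. A state is *typical* if it has at most $6n/2^k$ free variables, at most $6nd/2^k$ forcing edges, and at most $m/100$ non-robust clauses.

The next two lemmas are proved in Appendix A. For a state of positive level, we color the edges of $S$ blue.

**Lemma 2.6.** *There is $\theta>0$ such that the following hold for each fixed $r$.*

*(a) We have $\mathbb EQ_{r,t}=(1+o(1))\binom mr\theta^r\,\mathbb EQ_{0,t}$. Up to $o(1)$ in total variation, $\mathbb P_{r,t}$ is obtained from $\mathbb P_{0,t}$ by choosing $r$ idle clauses uniformly and giving them uniform violated literals. Given $S$, the colors and the literals, the matching is uniform among those preserving colors.*

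*(b) With $\mathbb P_{r,t}$-probability $1-o(1)$, the state is typical, at most $n/k^2$ variables have exactly one forcing edge, and each blue color appears on at least $nd/3$ edges.*

*(c) Fix $R$. Under $\mathbb P_{r,t}$, for a uniform clause $a$, the ball $B_R(a)$ is a tree disjoint from $S$ with probability $1-o(1)$, and the sizes of the free trees meeting it are tight. The average over $a$ of any bounded function of $B_R(a)$, marked with the literals and $x$, converges in probability to a constant independent of $t$.*

For a function $f$ of the instance, let $Tf(G)=\mathbb E[f(G')\mid G]$, where $G'$ is obtained by resampling the literals of a uniform clause. The operator $T$ is a symmetric Markov operator, so it contracts $L^1$ and $L^2$.

**Lemma 2.7.** *There are random variables $W_n=W_n(G)\ge0$ converging in law to $W$ such that $\mathbb EW_n^2\to\Gamma$, $\|TW_n-W_n\|_2\to0$, and*
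$$\mathbb E[Y_{r,t}\min(W_n,M)]\to\mathbb E[W\min(W,M)]$$
*for all fixed integers $r\ge0$ and $M\ge1$.*

## 3. Proof outline

Call a state $(S,x)$ of level $r$ *stable* if every assignment that differs from $x$ on at most $n/k^3$ of its frozen variables violates at least $r$ clauses. Most of the paper is devoted to the following lower bound.

**Theorem 3.1.** *There is $c_0>0$, and for each $\varepsilon>0$ there is $\delta>0$, with the following property. For each fixed $r\ge0$ and all large $n$, with probability at least $1-\varepsilon$ there is a stable state of level $r$ with $|x|\ge\delta c_0^r\binom mr^{1/\lambda}Z_\star$.*

The upper bound comes from a tail estimate.

**Lemma 3.2.** *There is $c_1$ such that for every $0\le r\le m$ and every fixed set $S$ of $r$ clauses,*
$$\mathbb P\big(Z(G-S)>uZ_\star\big)\le c_1^{r+1}u^{-\lambda}$$
*whenever $u\le\exp(n^{1/5})$ or $r\ge\log n$.*

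*Proof.* Let $1\le u\le\exp(n^{1/5})$. By Proposition 2.4(b), a sparse frozen configuration of size at least $uZ_\star$ exists with probability at most $O(u^{-\lambda})+n^{O(1)}e^{-\lambda n^{1/4}}=O(u^{-\lambda})$. The smaller ones have expected total size $O(u^{1-\lambda}Z_\star)$. Proposition 2.4(a) and Markov's inequality then give $\mathbb P(Z>uZ_\star)\lesssim u^{-\lambda}$, and this is trivial for $u<1$. Subadditivity of $y\mapsto y^\lambda$ gives $\mathbb EZ^\lambda\le n^{O(1)}Z_\star^\lambda$. Thus the same tail bound holds for every $u$ with an extra fixed power of $n$.

Now condition on everything except the literals of $S$. We have $Z\le Z(G-S)$, and the conditional mean of $Z$ is $(1-2^{1-k})^rZ(G-S)\ge2^{-r}Z(G-S)$. So $Z\ge2^{-r-1}Z(G-S)$ with conditional probability at least $2^{-r-1}$. The lemma follows, since a fixed power of $n$ is $e^{O(r)}$ when $r\ge\log n$. ∎

*Proof of Theorem 1.1.* Put $\Lambda_r=c_1^{r+1}\binom mr$. In the range of Lemma 3.2, summing over $|S|=r$ and integrating the tail gives
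$$\mathbb E\#\{S:Z(G-S)>uZ_\star\}\le\Lambda_ru^{-\lambda},\qquad\mathbb E\sum_S\min\{Z(G-S),uZ_\star\}\le\frac{\Lambda_ru^{1-\lambda}Z_\star}{1-\lambda}.\tag{3.1}$$
By the second bound, $\sum_SZ(G-S)>uZ_\star$ has probability at most $\Lambda_ru^{-\lambda}/(1-\lambda)$. Choose $u=u_r$ to make this $2^{-r-1}\varepsilon$. The choice is allowed, because $u_r\le\exp(O(\log^2n))$ for $r\le\log n$. Hence, with probability at least $1-\varepsilon$,
$$Z_r\le\sum_{|S|=r}Z(G-S)\le C(\varepsilon)c^r\binom mr^{1/\lambda}Z_\star\quad\text{for all }0\le r\le m.\tag{3.2}$$
Part (a) follows from (3.2) and Theorem 3.1, used at levels $0$ and $r$.

For (b), take $u=\eta\binom mr^{1/\lambda}$ in (3.1). If $\eta=\eta(r,\varepsilon)$ is small, Markov's inequality and Theorem 3.1 show that the sets with $Z(G-S)\le uZ_\star$ account for at most $\varepsilon Z_r$ assignments, with probability at least $1-\varepsilon$. The number of remaining sets has bounded mean.

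For (c), let $z$ extend the stable state and let $z'$ be a solution. Neither $z'$ nor its negation is within distance $n/k^3$ of $z$. Lemma 6.1 below excludes, with probability $1-o(1)$, all other distances outside the stated range. Rescaling $\varepsilon$ completes the proof. ∎

*Proof of Theorem 1.3.* Put $w_r=e^{-\beta r}Z_r/Z$, so that $w_0=1$. By (3.2) and Theorem 3.1, with probability at least $1-\varepsilon/2$,
$$w_r\le C(ech/r)^{r/\lambda}\quad\text{for all }r\ge1.$$
The sum of these bounds tends to $0$ with $h$, which proves (a).

For (b), let $r_0=\lfloor h/(2c)\rfloor$. Theorem 1.1(a) and $\binom m{r_0}\ge(m/r_0)^{r_0}$ give $w_{r_0}\ge C^{-1}2^{r_0}$ with probability at least $1-\varepsilon/2$. Choose $A\ge2ec$ with $(ecA)^{1/(A\lambda)}\le2^{1/(4c)}$. Then
$$\sum_{r>Ah}w_r\le C,\qquad\sum_{r<h/A}w_r\le C(h+1)2^{h/(4c)}.$$
Since $C$ does not depend on $h$, both sums are at most $\varepsilon w_{r_0}/2$ for large $h$. ∎

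### 3.1. Outline of the proof of Theorem 3.1

The two steps described in Section 1.3 are the following propositions, proved in Sections 4 and 5.

**Proposition 3.3.** *For each fixed $r\ge0$,*
$$\lim_{t\to-\infty}\limsup_{n\to\infty}\|Y_{r,t}-W_n\|_2=0.$$

**Proposition 3.4.** *Fix $r\ge0$, and let $t\in(\log2)\mathbb Z$ with $|t|\le\log^2n$. Summing over near-independent pairs of typical states of level $r$ in window $t$,*
$$\mathbb E\sum|x|^\lambda|y|^\lambda\le(\Gamma+o(1))(\mathbb EQ_{r,t})^2.$$

Section 6 controls the remaining pairs and concludes by small subgraph conditioning.

## 4. The effects of resampling a clause

A *move* consists of a state $(S,x)$ of an instance $G'$, a clause $a$, and an instance $G$ that differs from $G'$ at most in the literals of $a$. It is a *birth* if $a\notin S$ and $(S\cup\{a\},x)$ is a state of $G$.

Given radii $R$ and $R'\ge R+2$, a *repair* of a move that is not a birth is an acyclic frozen configuration $x'$ of $G-S$ such that

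- $B_{R'+4}(a)$ is a tree disjoint from $S$;
- $x'=x$ outside $B_R(a)$;
- every free tree of $x$ or $x'$ that meets $B_{R+2}(a)$ lies in $B_{R'}(a)$.

**Lemma 4.1.** *For each $\eta>0$ there are $R,R'$, independent of $t$, with the following property. Draw $(G',S,x)$ from $\mathbb P_{r,t}$ and resample the literals of a uniform clause $a$. Then the move is a birth or has a repair with probability at least $1-\eta-o(1)$.*

*Proof.* We first bound the set of variables that thaw when $a$ is deleted. A *chain* is a sequence of distinct variables $v_1,\dots,v_j$, each with exactly one forcing edge, such that $v_i$ belongs to the clause forcing $v_{i+1}$. It *starts at* the clause forcing $v_1$.

Condition on the colors and the red edges, and assume the conclusion of Lemma 2.6(b). We expose a chain backwards from $v_j$. Each of the $k-1$ blue slots of a forcing clause is matched to a variable with exactly one forcing edge with conditional probability at most $4/k^2$. So the expected number of chains of length $j$ is at most $n(4/k)^{j-1}$. Choose $j$ so that such a chain starts at $a$ with probability at most $\eta/3+o(1)$.

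By Lemma 2.6(c), we can choose $R\ge2j+2$ and then $R'$ so that the following all hold with probability at least $1-\eta-o(1)$:

- no chain of length $j$ starts at $a$;
- the free trees of $x$ meeting $B_{2j+2}(a)$ lie in $B_R(a)$;
- those meeting $B_{R+2}(a)$ lie in $B_{R'}(a)$;
- $B_{R'+4}(a)$ is a tree disjoint from $S$.

Work on this event. Let $U\subseteq B_{2j}(a)$ be the set of variables on chains starting at $a$, and let $x^\circ$ be $x$ with $U$ made free. We check that $x^\circ$ is a frozen configuration of $G-S-a$.

Suppose a frozen variable $w\notin U$ has lost all its forcing edges. Then each clause that forced $w$ equals $a$ or meets $U$. Two such clauses would close a cycle in the ball. So there is exactly one, and then $w\in U$, a contradiction. Next suppose a clause of $G-S-a$ is non-separating for $x^\circ$ and has exactly one edge to a free variable. Under $x$, it must have forced that variable, which lies in $U$. But the unique clause forcing a variable of $U$ equals $a$ or contains the previous variable of a chain. This is again a contradiction.

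Each component of the free graph of $x^\circ$ is a free tree of $x$ or lies in $B_R(a)$. Hence $x^\circ$ is acyclic.

If all variables of $a$ are frozen in $x^\circ$, then $U=\emptyset$. The move is then a birth if $a$ is violated in $G$, and otherwise $x'=x$ is a repair.

If $a$ has free variables in $x^\circ$, they lie in different free trees. We can therefore choose an extension $z$ of $x^\circ$ that satisfies $a$ in $G$. Let $x'$ be the core of $z$ in $G-S$. The frozen variables of $x^\circ$ stay frozen in $x'$. A free tree of $x^\circ$ not adjacent to $a$ stays free, by Lemma 2.2 applied to changes of $z$ on that tree. The free graph of $x'$ is contained in that of $x^\circ$ together with $a$. So $x'$ is a repair. ∎

**Lemma 4.2.** *Let $p=(1-2^{1-k})\theta$, and fix $r$ and $\eta>0$. There is a finite set $\mathcal D\subset\mathbb R$ such that for each fixed $t$ there are numbers $q_\Delta=q_\Delta(n,t)\ge0$ with*
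$$\limsup_{n\to\infty}\Big\|TY_{r,t}-pY_{r+1,t}-\sum_{\Delta\in\mathcal D}q_\Delta Y_{r,t-\Delta}\Big\|_1\le\eta.$$
*Moreover, $Y_{r+1,t}\le(2/\theta)\,TY_{r,t}$ for large $n$.*

*Proof.* The quantity $TY_{r,t}(G)$ is a sum over the moves that end at $G$ and start from a state of level $r$ in window $t$. Each move has weight $|x|^\lambda/(m2^k\,\mathbb EQ_{r,t})$. By Lemma 4.1, the moves that are not births and have no repair have expected total weight at most $\eta+o(1)$.

A state of level $r+1$ arises from at most $(r+1)(2^k-2)$ births, since we choose one of its violated clauses and satisfying literals for it. Equality holds for typical states, because one more forcing edge does not destroy their sparsity. By Lemma 2.6(a),(b), the births contribute $pY_{r+1,t}$ up to $o(1)$ in $L^1$. The $2^k-2k-2$ idle choices of literals are available for every state, and this gives the last assertion.

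Divide the weight of each remaining move equally among its repairs $x'$, and group the terms by $x'$. By Lemma 2.6(b) we may ignore the sparsity condition, as $x$ and $x'$ differ only in a bounded ball. Given $(G,S,x')$ and $a$, the marked ball $B_{R'+4}(a)$ determines all moves at $a$ that have $x'$ as a repair. It also determines the number of repairs of each such move, and the number $\Delta=\log(|x|/|x'|)$. Thus $\Delta$ lies in a finite set $\mathcal D$, and these moves contribute
$$\frac1{\mathbb EQ_{r,t}}\sum_{\Delta\in\mathcal D}\ \sum_{(S,x')\text{ in window }t-\Delta}|x'|^\lambda\cdot\frac1m\sum_a\psi_\Delta(a),$$
where $\psi_\Delta(a)\ge0$ is a bounded function of the marked ball around $a$.

By Lemma 2.6(c), the average over $a$ converges to a constant $p_\Delta$ in $\mathbb P_{r,t-\Delta}$-probability. The ratio $\mathbb EQ_{r,t-\Delta}/\mathbb EQ_{r,t}$ is bounded, by Proposition 2.4(b) and Lemma 2.6(a). Taking $q_\Delta$ to be $p_\Delta$ times this ratio proves the lemma. ∎

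*Proof of Proposition 3.3.* Letting $M\to\infty$ in Lemma 2.7 gives $\liminf_n\mathbb E[Y_{0,t}W_n]\ge\Gamma$. Together with Proposition 2.4(e), this yields $\limsup_n\|Y_{0,t}-W_n\|_2^2=O(e^{\lambda t})$, which is the case $r=0$.

Put $\epsilon_r(t)=\limsup_n\|Y_{r,t}-W_n\|_1$. Taking expectations in Lemma 4.2 shows that $|1-p-\sum q_\Delta|\le\eta+o(1)$. Since $T$ contracts $L^1$ and asymptotically fixes $W_n$, for $\eta<1$ we obtain
$$p\,\epsilon_{r+1}(t)\le\epsilon_r(t)+2\max_{\Delta\in\mathcal D}\epsilon_r(t-\Delta)+2\eta.$$
Let $t\to-\infty$ and then $\eta\to0$. By induction, $\epsilon_r(t)\to0$ for every $r$.

To pass to $L^2$, put $\bar Y=T^rY_{0,t}$ and $b=(2/\theta)^r$. Lemma 4.2 gives $Y_{r,t}\le b\bar Y$, so
$$|Y_{r,t}-W_n|\le\min\{|Y_{r,t}-W_n|,(b+1)W_n\}+b|\bar Y-W_n|.$$
The last term is small in $L^2$, by the case $r=0$ and Lemma 2.7. The variables $W_n^2$ are uniformly integrable, since they converge in law and their means converge to $\mathbb EW^2$. Hence the first term, being small in $L^1$, is also small in $L^2$. ∎

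## 5. Near-independent pairs and their sizes

In this section a *pair* is an instance $G$ with two near-independent states $(S,x)$ and $(S',y)$ of level $r$. For a collection $\mathcal A$ of pairs, let $\Pi(\mathcal A)$ be the expected sum of $|x|^\lambda|y|^\lambda$ over its members. We call $\mathcal A$ *negligible* if $\Pi(\mathcal A)\le n^{-\omega(1)}Z_\star^{2\lambda}$.

Let $\mathcal P_j$ consist of the pairs in which both states exceed each of the three bounds of Definition 2.5 by at most $j$. There is no restriction on the sizes.

A variable frozen in both states has the *sign* $x_v\oplus y_v$. By near-independence, each sign is carried by at least $0.49n$ variables. A *partner* is an edge of a clause that is robust in both states, and its sign is that of its variable. For $j\le3\sqrt n$, each pair in $\mathcal P_j$ has at least $nd/3$ partners of each sign.

To *switch* two edges means to exchange their variable half-edges. A partner is not forcing, and its clause remains separating whatever is switched into its place.

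### 5.1. A polynomial bound

**Lemma 5.1.** *We have $\Pi(\mathcal P_{2\sqrt n})\le n^{O(1)}Z_\star^{2\lambda}$.*

*Proof.* We modify $G$, without changing the vectors $x$ and $y$, so as to remove the clauses from $S$ and $S'$ one at a time. By symmetry, consider $a\in S$.

If also $a\in S'$, flip one literal of $a$. It becomes separating in both states.

Suppose that $a\notin S'$, and that $a$ has an edge $e$ that is not forcing in $y$ and whose variable is frozen in $y$. Switch $e$ with a partner of the opposite sign. Set the literal on the slot of $a$ so that its value under $y$ is unchanged. Its value under $x$ is then flipped, so $a$ becomes separating in $x$. No forcing edge is lost, and neither size changes.

In the remaining case, $a$ has no forcing edge in $y$, since otherwise its other edges would qualify as $e$. So all variables of $a$ are free in $y$. Then $y$ remains an acyclic frozen configuration under any choice of literals on $a$. There are $2^k-2$ choices that make $a$ separating in $x$, and each extension of $y$ violates at most two of them. Some choice therefore retains at least half of these extensions.

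After at most $2r$ steps, $x$ and $y$ are near-independent states of level $0$, and their sizes have dropped by at most a bounded factor. Only $O(r)$ edges and literals were changed, so the map is at most $n^{O(1)}$-to-one. All instances are equally likely, and Proposition 2.4(e) completes the proof. ∎

### 5.2. Sites

A variable is *solid* if it has at least two forcing edges in each of the two states.

**Definition 5.2.** A variable $v$ is a *site* if its $d$ edges lead to distinct clauses, all other variables of these clauses are solid, and the following hold.

- In the clause at the first half-edge of $v$, called the *key clause*, all other variables have sign $0$.
- In each of its other clauses, each value occurs at least twice on the other $k-1$ edges, under both $x$ and $y$.

Only the key clause can force a site, so a site is not solid. None of its clauses belongs to $S\cup S'$: the other clauses are separating, and a violated key clause would leave $v$ frozen with no forcing edge.

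If the other $k-1$ values on the key clause are equal, then $v$ is frozen in both states with $x_v=y_v$. We call such a site *closed*. Otherwise $v$ is a one-vertex free tree in both states, and we call it *open*. Of the $2^k$ choices of literals on the key clause, exactly $4$ close the site.

Suppose we change these literals and reset $x_v$ and $y_v$ accordingly. Both configurations remain acyclic frozen configurations. No clause of $v$ forces any other variable, before or after the change. Hence the solid variables and the robust clauses are unchanged. Distinct sites share no clause, so the set of sites is unchanged too. So is the set where $x$ and $y$ differ. Closing an open site halves both $|x|$ and $|y|$.

**Lemma 5.3.** *The pairs in $\mathcal P_0$ with fewer than $\sqrt n$ sites are negligible.*

*Proof.* We describe an operation that creates a site in a pair from $\mathcal P_j$, where $j\le\sqrt n$. Choose a variable $v$ of sign $0$. Choose partners $e_1,\dots,e_{d+k-1}$ of sign $0$, in distinct clauses that do not contain $v$. There are $\Omega(n^{d+k})$ choices.

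1. For $i\le d$, switch the $i$-th edge of $v$ with $e_i$. Adjust the literals on the former slots of $v$ so that their values are unchanged. This is possible in both states at once, because the signs agree.
2. Make $v$ free in both states.
3. In the clause now at the first half-edge of $v$, switch the other $k-1$ edges with $e_{d+1},\dots,e_{d+k-1}$. Reset the literals of this clause so that it is separating.

The forcing edges of $v$ pass to other frozen variables, and no other variable loses a forcing edge. The clauses of the partners remain separating. Thus the result is a pair in $\mathcal P_{j+C}$ for a constant $C$. In it, $v$ is an open site and both sizes have doubled. Since being a site is a local property, we may take $C$ so that the number of sites grows by at most $C$.

To invert the operation, we specify the site $v$, its $d$ former slots, the slots of the last $k-1$ partners, and boundedly many bits. So a pair with $N$ sites arises in $O(Nn^{d+k-1})$ ways. Writing $N$ for the number of sites, we conclude that
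$$\Pi(\mathcal P_j\cap\{N\le i\})\le O\Big(\frac{i+C}n\Big)\,\Pi(\mathcal P_{j+C}\cap\{N\le i+C\}).$$
Start from $j=0$ and $i=\sqrt n$, apply this $\lceil\log n\rceil$ times, and use Lemma 5.1. ∎

### 5.3. Proof of Proposition 3.4

Fix $t_0\in(\log2)\mathbb Z$. Put $j=(t-t_0)/\log2$ and $N=\lceil\sqrt n\rceil$, so that $|j|=O(\log^2n)$.

Consider a pair in $\mathcal P_0$ with at least $N$ sites. Its *class* consists of the $2^{kN}$ pairs obtained by changing the literals on the key clauses of its first $N$ sites. Any two classes are equal or disjoint, and all lie in $\mathcal P_{2\sqrt n}$.

Give the members of a class probabilities proportional to $|x|^\lambda|y|^\lambda$. The number $J$ of closed sites among the first $N$ then has the exact law
$$J\sim\mathrm{Bin}(N,\pi),\qquad\pi=\frac4{4+4^\lambda(2^k-4)}.$$
Within the class, $|x|$ and $|y|$ are constant multiples of $2^{-J}$.

By Hoeffding's inequality and Lemma 5.1, the members of all classes with $|J-\pi N|>N^{2/3}$ form a negligible collection. For $|b-\pi N|\le N^{2/3}$, we have uniformly
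$$\frac{\mathbb P(J=b)}{\mathbb P(J=b+j)}=1+O(|j|N^{-1/3})=1+o(1).$$
If the members with $J=b$ have both states in window $t$, then those with $J=b+j$ have both states in window $t_0$. Summing over $b$ and over classes, and using Lemma 5.3, gives
$$\Pi(\mathcal P_0\cap\{\text{both states in window }t\})\le(1+o(1))\,\mathbb EQ_{r,t_0}^2+n^{-\omega(1)}Z_\star^{2\lambda}.\tag{5.1}$$

We also need to compare first moments. Apply the same argument to single states of level $0$, taking $y=x$ and the weight $|x|^\lambda$. The operation in Lemma 5.3 uses only sign $0$, so it is still available. The last bound of Proposition 2.4(b) replaces Lemma 5.1, and $2^\lambda$ replaces $4^\lambda$ in $\pi$. Exchanging the roles of $t$ and $t_0$, and using Lemma 2.6(b), we get
$$\mathbb EQ_{0,t_0}\le(1+o(1))\,\mathbb EQ_{0,t}.$$
By Lemma 2.6(a), the same holds at level $r$.

Therefore the left side of (5.1), divided by $(\mathbb EQ_{r,t})^2$, has upper limit at most $\limsup_n\mathbb EY_{r,t_0}^2$. By Proposition 3.3, this tends to $\Gamma$ as $t_0\to-\infty$. ∎

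## 6. Correlated pairs and the proof of Theorem 3.1

Intermediate distances are excluded by a first moment computation, given in Appendix A.

**Lemma 6.1.** *Fix $r$. Consider pairs of assignments that each violate at most $r$ clauses and are at distance $un$, where*
$$k^{-3}\le\min(u,1-u)\le\tfrac12-k2^{-k/2}.$$
*The expected number of such pairs is $e^{-\Omega(n)}$.*

A state $(S',y)$ is *close* to $(S,x)$ if some extension of $y$, or the negation of one, differs from $x$ on at most $n/k^3$ of the frozen variables of $x$.

**Lemma 6.2.** *Fix $r$ and $\eta>0$. With $\mathbb P_{r,t}$-probability at least $1-\eta-o(1)$, the planted state is stable and at most $2^{r+2}/\eta$ states of level $r$ are close to it.*

*Proof.* Condition on $S$, the colors, the literals and the red edges, and assume the conclusion of Lemma 2.6(b). Let $\phi_v\ge1$ be the number of forcing edges at a frozen variable $v$. For a set $D$ of frozen variables, put $\phi(D)=\sum_{v\in D}\phi_v$.

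Let $\mathcal N(D)$ consist of $S$ and the clauses forcing variables of $D$. It has $\phi(D)+r$ elements. Say that one of them is *hit* if one of its blue slots is matched to $D$. If an assignment disagrees with $x$ on exactly the frozen variables in $D$, then it violates every clause of $\mathcal N(D)$ that is not hit.

Let $1\le|D|=j\le n/k^3$ and $q=3kj/n$. Any given $h$ clauses of $\mathcal N(D)$ are all hit with probability at most $q^h$. So for $i\in\{0,1\}$, the expected number of sets $D$ of size $j$ with at least $\phi(D)+i$ hit clauses is at most
$$\sum_{|D|=j}2^{\phi(D)+r}q^{\phi(D)+i}\le\frac{2^rq^i}{j!}\Big(\sum_v(2q)^{\phi_v}\Big)^j\le2^rq^i\big(6ek(k^{-2}+2q)\big)^j\le2^{r-j}q^i.\tag{6.1}$$
Here we used that at most $n/k^2$ variables have $\phi_v=1$, and that $q\le3/k^2$.

For $i=1$, the sum of (6.1) over $j$ is $O(1/n)$. Hence, with probability $1-o(1)$, every $D$ of size at most $n/k^3$ leaves at least $r$ clauses of $\mathcal N(D)$ unhit. This proves stability.

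Call such a set $D$ *admissible* if exactly $r$ clauses are unhit. By (6.1) with $i=0$, the expected number of admissible sets, including $\emptyset$, is at most $2^{r+1}$. Up to negation, every close state $(S',y)$ has an extension whose disagreement set $D$ is admissible, and $S'$ must be the set of unhit clauses. By Markov's inequality, it remains to show that with probability $1-o(1)$ each admissible $D$ gives at most one $y$.

Let $\mathcal G_D$ be the graph spanned by the free variables of $x$, its non-separating clauses, and the clauses adjacent to $D$. If $\mathcal G_D$ is a forest, Lemma 2.2 shows that all solutions of $G-S'$ with disagreement set $D$ have the same core. Since $y$ is the core of each of its extensions, $y$ is then unique.

By (6.1), the expected number of admissible sets with $|D|>j_0$ is at most $2^{r-j_0}$. So fix $D$ with $|D|\le j_0$. Expose the matching at the slots of $\mathcal N(D)$, which decides admissibility. These clauses contain no free variables. Next expose the other clauses adjacent to $D$, and then the free trees that contain or touch them.

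By Proposition 2.4(c), with probability arbitrarily close to one this exploration has bounded size and uses only colors from a fixed finite set, each carried by $\Omega(n)$ edges. Such an exploration returns to an exposed vertex with probability $O(1/n)$. As $x$ is acyclic, a cycle in $\mathcal G_D$ requires such a return. Thus $\mathcal G_D$ contains a cycle with conditional probability $o(1)$, uniformly in $D$. Sum over $D$ using (6.1), and let $j_0\to\infty$. ∎

*Proof of Theorem 3.1.* Fix $\eta\in(0,1)$. By Proposition 2.4(b) and Lemma 2.6(a), there is $\kappa>0$, independent of $r$, such that $\mathbb EQ_{r,t}\ge\kappa\theta^r\binom mrZ_\star^\lambda$ for large $n$. Let $t$ be the largest element of $(\log2)\mathbb Z$ with
$$\frac{2^{r+2}}\eta\,e^{\lambda(t+1)}\le\eta\,\kappa\,\theta^r\binom mr.\tag{6.2}$$
Then $|t|=O(\log n)$, and
$$e^t\ge\frac1{2e}\Big(\frac{\eta^2\kappa}4\Big)^{1/\lambda}\Big(\frac\theta2\Big)^{r/\lambda}\binom mr^{1/\lambda}.\tag{6.3}$$
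Let $Y'$ be the part of $Y_{r,t}$ contributed by typical states that satisfy the conclusion of Lemma 6.2. Then $\mathbb E(Y_{r,t}-Y')\le\eta+o(1)$.

We split $\mathbb E(Y')^2$ into three parts. Near-independent pairs contribute at most $\Gamma+o(1)$, by Proposition 3.4. Pairs whose second state is close to the first contribute at most $\eta$, by (6.2). For any other pair, sparsity implies that any two extensions are at a distance covered by Lemma 6.1. An extension determines its state, by Lemma 2.2, and $|x|^\lambda\le|x|$. As $\mathbb EQ_{r,t}\ge n^{-O(1)}$, these pairs contribute $o(1)$. Therefore
$$\mathbb E(Y')^2\le\Gamma+\eta+o(1).$$

Put $V_n=\min(W_n,M)$. By Lemma 2.7,
$$\mathbb E[Y'V_n]\ge\mathbb E[W\min(W,M)]-M\eta-o(1).$$
Expanding the square and using $\Gamma=\mathbb EW^2$ gives
$$\limsup_n\mathbb E(Y'-V_n)^2\le\mathbb E(W-M)_+^2+(2M+1)\eta.$$
Hence, for $0<\gamma<1$,
$$\limsup_n\mathbb P(Y'=0)\le\mathbb P(W\le\gamma)+\gamma^{-2}\big(\mathbb E(W-M)_+^2+(2M+1)\eta\big).$$
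Since $W>0$ almost surely, we can choose $\gamma$, then $M$, then $\eta$ to make the right side smaller than $\varepsilon$. None of these choices depends on $r$. When $Y'>0$ there is a stable state in window $t$, and (6.3) gives the required size. ∎

## Appendix A. Proof of technical lemmas

### A.1. Proof of Lemma 2.6

We first evaluate the optimal profile, using its description by messages ([16, Proposition 1.2]; see also [15, Sections 1.3 and 1.4]). The variable-to-clause law $\dot\mu$ on $[0,1]$ is symmetric about $1/2$ and has $\dot\mu((0,1))\le7/2^k$. For $u_1,\dots,u_{k-1}$ independent with law $\dot\mu$, the clause-to-variable law $\hat\mu$ is the law of
$$\frac{1-\prod u_i}{2-\prod u_i-\prod(1-u_i)},$$
reweighted by the $\lambda$-th power of the denominator. The messages entering a variable have joint law proportional to
$$\Big(\prod_iy_i+\prod_i(1-y_i)\Big)^\lambda\prod_{i\le d}\hat\mu(dy_i).$$
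The forcing edges are those with $y_i\in\{0,1\}$.

Put $w_0=\hat\mu(\{1\})$ and $w_1=\int_{(0,1)}y^\lambda\,\hat\mu(dy)$. Then
$$w:=\frac{w_0}{w_0+w_1}=\frac{\dot\mu(\{0\})^{k-1}}{\mathbb E(1-\prod u_i)^\lambda}=2^{1-k}\big(1+O(k2^{-k})\big),$$
so $dw=k\log2+o_k(1)$. Having $j\ge1$ forcing edges has weight $2\binom djw_0^jw_1^{d-j}$. Having none has weight at most $2w_1^d$, by subadditivity. Thus the number of forcing edges at a variable has the law $\mathrm{Bin}(d,w)$, with its atom at $0$ reduced and the law renormalized.

For large $k$, it follows that the limiting fraction of free variables is at most $2^{1-k}$. The fraction of variables with exactly one forcing edge is at most $k2^{-k}$, and the fraction of edges that are forcing is at most $3\cdot2^{-k}$. The two blue colors have equal mass by symmetry. The idle clauses are the all-blue ones, and their limiting fraction $\iota$ is $1-O(k2^{-k})$. Given the colors, their values are independent and uniform over the $2^k-2k-2$ idle patterns. So the fraction of non-robust clauses is $O(k^22^{-k})$ with probability $1-o(1)$. This proves (b) for $r=0$.

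Making a violated clause idle, or an idle clause violated, changes neither the forcing edges nor the free trees. If $I(x)$ is the number of idle clauses, this correspondence gives
$$(2^k-2k-2)^r\,\mathbb EQ_{r,t}=2^r\,\mathbb E\sum_x|x|^\lambda\binom{I(x)}r,$$
where the sum is over states of level $0$ in window $t$. Under $\mathbb P_{0,t}$ we have $I(x)/m\to\iota$. This proves (a) with $\theta=2\iota/(2^k-2k-2)$, and hence (b) for all $r$.

For (c), we may take $r=0$ by (a). Explore the balls around two independent uniform clauses, given the colors. By Proposition 2.4(c), with probability arbitrarily close to one only a fixed finite set of colors is met, each carried by $\Omega(n)$ edges. The two explorations therefore converge to independent copies of the multi-type branching process defined by the optimal profile. Chebyshev's inequality gives the convergence of averages. The sizes of the free trees are tight because they are determined by the colors. ∎

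### A.2. Proof of Lemma 2.7

For fixed $l$ and $M'$, consider
$$V=\min\Big\{M',\ \prod_{\zeta\text{ of length}\le2l}(1+\delta(\zeta))^{X(\zeta)}e^{-\mu(\zeta)\delta(\zeta)}\Big\}.$$
Let $W^{(l)}$ be the corresponding partial product of $W$. The number of cycles of length at most $2l$ is tight, so a uniform clause lies on one with probability $o(1)$. Hence $\|TV-V\|_2\to0$.

For the same reason, Lemma 2.6(a) shows that the cycle counts have the same limit under $\mathbb P_{r,t}$ as under $\mathbb P_{0,t}$. By Proposition 2.4(d), this limit is the limit under $\mathbb P$ reweighted by $W^{(l)}$. So $V$ converges in law to $\min(W^{(l)},M')$, and for $M\le M'$,
$$\mathbb E[Y_{r,t}\min(V,M)]\to\mathbb E[W^{(l)}\min(W^{(l)},M)].$$
As $l,M'\to\infty$, the variable $\min(W^{(l)},M')$ tends to $W$ in $L^2$. There are only countably many pairs $(r,M)$, so we may take $W_n=V$ with $l$ and $M'$ growing slowly enough. ∎

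### A.3. Proof of Lemma 6.1

Fix two assignments at distance $un$, and mark the slots matched to variables where they differ. The marks are independent Bernoulli($u$) variables conditioned on their sum being equal to its mean. That event has probability at least $1/(nd+1)$.

Put $g(u)=u^k+(1-u)^k$. With independent marks, both assignments satisfy a clause with probability $1-2^{1-k}(2-g(u))$. Allowing $r$ violations in each costs a factor $n^{O(1)}$. Let $\mathrm{Ent}$ denote binary entropy in natural logarithms. By the lower bound on $\alpha$, the expected number of pairs at distance $un$ is at most $n^{O(1)}e^{n\Psi(u)}$, where
$$\Psi(u)=\mathrm{Ent}(u)-(1-g(u))\log2+2^{3-k}.$$
By symmetry, assume $u\le1/2$. For large $k$ there are three ranges.

- If $k^{-3}\le u\le1/k$, then $\mathrm{Ent}(u)\le u(1+3\log k)$ and $1-g(u)\ge ku/2-u^k$. So $\Psi(u)\le-ku/4+2^{3-k}$.
- If $1/k\le u\le1/10$, then $\mathrm{Ent}(u)\le0.33$ and $(1-g(u))\log2\ge0.43$.
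- If $u\ge1/10$, put $s=1/2-u\ge k2^{-k/2}$. Then $\Psi(u)\le-2s^2+g(u)+2^{3-k}$. Here $g(u)\le15\cdot2^{-k}$ if $s\le1/k$, and $g(u)\le2(0.9)^k$ otherwise.

In each range $\Psi$ is bounded above by a negative constant. Summing over the at most $n+1$ distances proves the lemma. ∎
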